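\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\DS}{\mathcal{D}^*}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\key}{\mathit{key}}
\newcommand{\arity}{\mathit{arity}}
\newcommand{\ans}{\mathit{ans}}
\newcommand{\CONP}{\textup{\textbf{coNP}}}

\title{Consistent Query Answering under Keys and Safe Foreign Superkeys:\\
A Short Proof by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A database that violates its integrity constraints can still be queried by keeping
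only the answers that hold in all of its repairs. This task, known as
\emph{consistent query answering} (CQA), is undecidable for keys and inclusion
dependencies when repairs may insert facts. Manna, Ricca and Terracina identified a
decidable case: one key per relation, inclusion dependencies that are \emph{safe
foreign superkeys}, and unions of conjunctive queries without comparisons. They
showed that, under the loosely-sound and loosely-exact semantics, it then suffices
to inspect the repairs inside one database of polynomial size, so that CQA is in
$\Pi_2^p$ in data complexity. This paper gives a short proof of their theorem. It
uses one lemma and one permutation of facts, and treats both semantics at once.
A second lemma lowers the bound to \CONP{} under the same hypotheses, which matches
the known lower bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

Data collected from independent sources often fail to satisfy the constraints of the
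schema under which they are merged. Consistent query answering (CQA) deals with this
by considering the \emph{repairs} of the data, that is, the consistent databases
closest to them, and returning the answers common to all repairs \citep{ABC99}. When
insertions are allowed, there may be infinitely many repairs, and keys together with
inclusion dependencies already make the problem undecidable \citep{CLR03}.

\citet{MRT} proved that decidability is recovered if every inclusion dependency goes
from a part of a key to a superkey. Given a database $\D$, they build a database
$\DS$ of polynomial size. Their Theorem~1 says that, for unions of conjunctive
queries without comparisons, the repairs contained in $\DS$ determine the consistent
answers under both the loosely-sound and the loosely-exact semantics. Their
Corollary~1 derives membership in $\Pi_2^p$ in data complexity.

The difficulty is to move a repair into $\DS$ without destroying its minimality. The
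original argument slices the repair into layers, proves it finite by tracing values
back through the layers, and introduces a family of homomorphic variants. It then
checks their minimality for each semantics in turn, with three cases for the
loosely-exact one. We observe instead that, once the facts with a new value in their
key are discarded, the move is made by a \emph{permutation of facts} that fixes $\D$
and preserves consistency in both directions. Such a permutation preserves
minimality automatically.

For the constraints and queries just described, the paper contributes:
\begin{itemize}
\item A self-contained proof of the theorem of \citeauthor{MRT}, with the same
  $\DS$, and of its corollary. The proof of the theorem needs no induction, no
  chase, no bound on the size of repairs, and no distinction between the two
  semantics.
\item An improvement of the data complexity bound from $\Pi_2^p$ to \CONP.
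\end{itemize}

Section~\ref{sec:framework} fixes the definitions. Section~\ref{sec:main} contains
the whole proof of the theorem and its corollary. Section~\ref{sec:conp} adds the
\CONP{} bound, and Section~\ref{sec:related} discusses earlier work.

\section{Framework}\label{sec:framework}

Let $\Gamma$ be a countably infinite set of values. A \emph{schema} $\G$ consists of
finitely many relation names, each with an arity, and finitely many integrity
constraints. A \emph{fact} is an expression $r(t)$, with $r$ a relation name and $t$
a tuple of $\arity(r)$ values. For a fact $f$ and a list $I$ of positions, $f[I]$ is
the list of values of $f$ at those positions. A \emph{database} is a set of facts,
possibly infinite,\footnote{The proofs are unchanged if only finite databases are
admitted, since all our constructions preserve finiteness.} and it is
\emph{consistent} if it satisfies the constraints. We write $\dom(\X)$ for the set
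of values occurring in $\X$, and $\ominus$ for symmetric difference. Maps on facts
are applied to sets of facts elementwise.

A \emph{query} $q$ is a union of conjunctive queries without comparison atoms, and
$\ans(q,\X)$ is the set of its answers on $\X$. Constants may occur in $q$.

\subsection{Consistent query answering under different semantics}

Let $\D$ be a finite, possibly inconsistent database. In data integration, $\D$ is
the database retrieved from the sources, but its origin plays no role here. The
\emph{deviation} of a database $\X$ from $\D$ under a semantics $\Sigma$ is
\[
\delta(\X)=
\begin{cases}
\D-\X & \text{if $\Sigma=\textit{loosely-sound}$,}\\
\D\ominus\X & \text{if $\Sigma=\textit{loosely-exact}$.}
\end{cases}
\]

\begin{definition}
A \emph{$\Sigma$-repair} for $\D$ is a consistent database $\B$ such that no
consistent $\X$ has $\delta(\X)\subsetneq\delta(\B)$. The set
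$\ans_\Sigma(q,\G,\D)$ of \emph{consistent answers} contains the tuples that belong
to $\ans(q,\B)$ for every $\Sigma$-repair $\B$.
\end{definition}

Minimizing $\D-\B$ is the same as maximizing $\B\cap\D$, so these are the usual
notions. In Section~\ref{sec:conp} we also consider the \emph{CM-complete} semantics
\citep{CM05}, whose repairs are the maximal consistent subsets of $\D$. Complexity
always means data complexity: $\G$ and $q$ are fixed, and the input is $\D$ together
with a tuple of values from $\dom(\D)$.

\subsection{Keys and safe foreign superkeys}

\begin{definition}
Each relation name $r$ has one set $\key(r)$ of key positions, consisting of all
positions if no key is declared. The \emph{key} of a fact is its relation name
together with its values at the key positions. A database satisfies the \emph{key
dependencies} (KDs) if no two distinct facts in it have the same key.
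\end{definition}

\begin{definition}
An \emph{inclusion dependency} (IND) has the form $r[I]\subseteq s[J]$, where $I$
and $J$ are repetition-free lists of positions of equal length. It holds in $\X$ if
every $r$-fact $f\in\X$ has a \emph{witness}, namely an $s$-fact $g\in\X$ with
$g[J]=f[I]$. It is a \emph{safe foreign superkey} (SFSK) if $I\subseteq\key(r)$ and
$J\supseteq\key(s)$.
\end{definition}

Sets of SFSKs may be cyclic, and $r=s$ is allowed.

\section{Loosely-exact and loosely-sound CQA under KDs and SFSKs}\label{sec:main}

Throughout this section, the constraints of $\G$ are KDs and SFSKs, and $\Sigma$ is
loosely-sound or loosely-exact. We begin with the database $\DS$ of
\citet[Definition~8]{MRT}.

\begin{definition}\label{def:dstar}
Let $\U$ be the set of all facts whose key values lie in $\dom(\D)$. The
\emph{shape} of $f\in\U$ is obtained by overwriting each value outside $\dom(\D)$
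with a blank. The database $\DS$ is obtained by listing each shape once and filling
all the blanks in the list with pairwise distinct \emph{fresh} values, that is,
values occurring neither in $\D$ nor in $q$. For $f\in\U$, we denote by $f^*$ the
fact of $\DS$ with the same shape as $f$.
\end{definition}

Facts with the same shape have the same key. A fact of $\D$ is the only fact with
its shape, so $\D\subseteq\DS\subseteq\U$. The following lemma is the only place in
this section where the form of the INDs matters.

\begin{lemma}\label{lem:shape}
Let $\sigma\colon\U\to\U$ preserve shapes. If $\X$ is consistent, then so is
$\sigma(\X\cap\U)$.
\end{lemma}

\begin{proof}
The KDs hold because $\sigma$ preserves keys. Consider an IND $r[I]\subseteq s[J]$,
an $r$-fact $f\in\X\cap\U$, and its witness $g\in\X$. Since $I\subseteq\key(r)$, the
values $g[J]=f[I]$ lie in $\dom(\D)$. Since $J\supseteq\key(s)$, it follows that
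$g\in\U$. As $\sigma$ leaves the values from $\dom(\D)$ in place, $\sigma(g)$ is a
witness for $\sigma(f)$.
\end{proof}

We can now prove the theorem.

\begin{theorem}[\citealp{MRT}, Theorem~1]\label{thm:main}
Let $\G$ contain only KDs and SFSKs, let $\Sigma$ be loosely-sound or loosely-exact,
let $q$ be a union of conjunctive queries without comparison atoms, and let $t$ be a
tuple of values from $\dom(\D)$. Then $t\in\ans_\Sigma(q,\G,\D)$ if and only if
$t\in\ans(q,\B')$ for every $\Sigma$-repair $\B'\subseteq\DS$.
\end{theorem}

\begin{proof}
The ``only if'' part holds by definition. For the converse, let $\B$ be any
$\Sigma$-repair. The sets $\{f,f^*\}$ with $f\in\B\cap\U$ are pairwise disjoint,
because $f^*$ has the key of $f$ and distinct facts of $\B$ have distinct keys. Let
$\sigma$ be the permutation of $\U$ that swaps $f$ and $f^*$ for each
$f\in\B\cap\U$ and fixes all other facts. It is its own inverse and preserves
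shapes, so it fixes each fact of $\D$. By Lemma~\ref{lem:shape},
\[
\B'=\sigma(\B\cap\U)=\{f^*: f\in\B\cap\U\}\subseteq\DS
\]
is consistent.

We claim that $\B'$ is a $\Sigma$-repair. Since $\D\subseteq\U$, we have
$\delta(\Y\cap\U)\subseteq\delta(\Y)$ for every $\Y$. Since $\sigma$ is a
permutation fixing $\D$, we have $\delta(\sigma(\Y))=\sigma(\delta(\Y))$ for every
$\Y\subseteq\U$. Thus a consistent $\X$ with $\delta(\X)\subsetneq\delta(\B')$ would
give
\[
\delta(\sigma(\X\cap\U))
\;=\;\sigma(\delta(\X\cap\U))
\;\subsetneq\;\sigma(\delta(\B'))
\;=\;\delta(\B\cap\U)
\;\subseteq\;\delta(\B).
\]
This is impossible, since $\B$ is a $\Sigma$-repair and $\sigma(\X\cap\U)$ is
consistent by Lemma~\ref{lem:shape}.

By hypothesis, then, $t\in\ans(q,\B')$. Each fresh value in $\B'$ occurs at just one
position of just one fact $f^*$, with $f\in\B\cap\U$. Let $h$ send it to the value
of $f$ at that position, and let $h$ fix all other values. Then $h$ maps $\B'$ into
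$\B$ and fixes $t$ and the constants of $q$. Composing a match of $q(t)$ in $\B'$
with $h$ gives $t\in\ans(q,\B)$.
\end{proof}

\begin{corollary}[\citealp{MRT}, Corollary~1]\label{cor:pi2}
Under the hypotheses of Theorem~\ref{thm:main}, deciding whether
$t\in\ans_\Sigma(q,\G,\D)$ is in $\Pi_2^p$ in data complexity.
\end{corollary}

\begin{proof}
Minimality can be tested inside $\DS$. Precisely, for consistent $\B\subseteq\DS$,
\begin{equation}\label{eq:inside}
\text{$\B$ is a $\Sigma$-repair}\iff
\text{no consistent $\X\subseteq\DS$ has $\delta(\X)\subsetneq\delta(\B)$.}
\end{equation}
Indeed, let $\X$ be any consistent database with $\delta(\X)\subsetneq\delta(\B)$.
Under the loosely-exact semantics, already $\X\subseteq\D\cup\B\subseteq\DS$. Under
the loosely-sound one, replace $\X$ by $\{f^*:f\in\X\cap\U\}$, which contains the
same facts of $\D$ and is consistent by Lemma~\ref{lem:shape}.

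By Theorem~\ref{thm:main}, $t\notin\ans_\Sigma(q,\G,\D)$ if and only if some
consistent $\B\subseteq\DS$ with $t\notin\ans(q,\B)$ satisfies the right-hand side
of~\eqref{eq:inside}. The database $\DS$ has at most
$\sum_r(|\dom(\D)|+1)^{\arity(r)}$ facts and can be built in polynomial time.
Consistency, query answers and deviations can also be computed in polynomial time.
Hence this is a $\Sigma_2^p$ condition.
\end{proof}

\begin{example}\label{ex:swap}
Let $r$ be binary with $\key(r)=\{1,2\}$, let $s$ be ternary with $\key(s)=\{1\}$,
and take the SFSK $r[1,2]\subseteq s[1,2]$. No consistent database contains
$\D=\{r(a,b),\,r(b,b),\,s(a,a,a)\}$. Therefore, for a third value $e$,
\[
\B=\{r(a,b),\ r(b,b),\ s(a,b,e),\ s(b,b,e),\ s(e,e,e)\}
\]
is a loosely-sound repair. Intersecting with $\U$ discards $s(e,e,e)$. Then $\sigma$
swaps $s(a,b,e)$ and $s(b,b,e)$ with the facts $s(a,b,\varepsilon_1)$ and
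$s(b,b,\varepsilon_2)$ of $\DS$, and $h$ sends both $\varepsilon_1$ and
$\varepsilon_2$ back to $e$. No renaming of values could separate the two
occurrences of $e$, which is why the proof permutes facts.
\end{example}

\section{A tight bound on data complexity}\label{sec:conp}

The universal quantifier in~\eqref{eq:inside} can be replaced by a polynomial-time
test. The reason is that what an SFSK demands of a fact depends only on the key of
that fact.

\begin{lemma}\label{lem:between}
Fix a schema with only KDs and SFSKs. Given finite databases $L$ and $H$, one can
decide in polynomial time whether some consistent $\X$ satisfies
$L\subseteq\X\subseteq H$.
\end{lemma}

\begin{proof}
A \emph{pattern} is a fact in which zero or more non-key positions are blank. A fact
\emph{matches} a pattern if it has the same relation name and agrees with it at all
non-blank positions. For an IND $d$ of the form $r[I]\subseteq s[J]$ and an
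$r$-pattern $p$, let $d(p)$ be the $s$-pattern with values $p[I]$ at positions $J$
and blanks elsewhere. As $d$ is an SFSK, $d(p)$ is indeed a pattern and depends only
on the key of $p$. The witnesses of a fact $f$ are the facts matching $d(f)$.

Let $P$ be the closure of $L$ under the maps $p\mapsto d(p)$. Its patterns use only
values from $\dom(L)$, so $P$ can be computed in polynomial time. We claim that $\X$
exists if and only if, for each key $k$ occurring in $P$, a single fact of $H$
matches all the patterns of $P$ with key $k$. This condition can be checked in
polynomial time.

If $\X$ exists, then by induction on the closure each pattern of $P$ is matched in
$\X$. Since $\X$ has at most one fact per key, the condition follows. Conversely,
form $\X\subseteq H$ by choosing one such fact for each key occurring in $P$. The
KDs hold, and $L\subseteq\X$ because a pattern without blanks is matched only by
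itself. Finally, each $f\in\X$ has the key of some $p\in P$. So, for each IND $d$
that applies to $f$, the pattern $d(f)=d(p)$ is in $P$ and is matched in $\X$.
\end{proof}

\begin{theorem}\label{thm:conp}
Let $\G$ contain only KDs and SFSKs, let $q$ be a union of conjunctive queries
without comparison atoms, and let $\Sigma$ be loosely-sound, loosely-exact or
CM-complete. Deciding whether a tuple $t$ of values from $\dom(\D)$ belongs to
$\ans_\Sigma(q,\G,\D)$ is in \CONP{} in data complexity. For some such $\G$ and $q$
it is \CONP-complete.
\end{theorem}

\begin{proof}
To refute $t$, guess a consistent $\B\subseteq\DS$ with $t\notin\ans(q,\B)$ and
check that it is a $\Sigma$-repair. This suffices for the first two semantics by
Theorem~\ref{thm:main}. For the CM-complete semantics, guess $\B\subseteq\D$ instead
and put $\delta(\X)=\D-\X$.

Now $\delta(\X)\subsetneq\delta(\B)$ means that $\delta(\X)\subseteq E$ for one of
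the sets $E=\delta(\B)-\{f\}$ with $f\in\delta(\B)$. Hence $\B$ fails to be a
$\Sigma$-repair exactly when, for one of these polynomially many sets $E$, there is
a consistent $\X$ with
\[
\D-E\;\subseteq\;\X\;\subseteq\;
\begin{cases}
\D\cup E & \text{(loosely-exact),}\\
\DS & \text{(loosely-sound, by~\eqref{eq:inside}),}\\
\D & \text{(CM-complete).}
\end{cases}
\]
Lemma~\ref{lem:between} decides this in polynomial time.

The lower bound is known. Take one ternary relation $r$ with $\key(r)=\{1\}$, no
INDs, and the query $\exists X,Y,Z\ r(X,Y,c)\wedge r(Z,Y,c')$, where $c$ and $c'$
are distinct constants. \citet[Theorem~4 of the arXiv version]{CM05} prove that CQA
is then \CONP-hard under the CM-complete semantics. Without INDs, subsets of
consistent databases are consistent. So, under each of the other two semantics,
every CM-complete repair is a repair, and every repair $\B$ contains the CM-complete
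repair $\B\cap\D$. As the query is monotone, the three semantics give the same
consistent answers.
\end{proof}

\section{Related work and concluding remarks}\label{sec:related}

Repairs based on symmetric difference were introduced by \citet{ABC99}.
\citet{CLR03} studied the loosely-sound and loosely-exact semantics under KDs and
INDs. They proved undecidability in general, and decidability when no IND refers to
a proper superset of a key. SFSKs may refer to such supersets.

The closest work is that of \citet{MRT}. The class of SFSKs, the database $\DS$, and
the statements of Theorem~\ref{thm:main} and Corollary~\ref{cor:pi2} are theirs. So
are the observation that SFSKs propagate only key values, the replacement of $f$ by
$f^*$, the final homomorphism step, and the guess-and-check scheme of the corollary.
What this paper adds is to state Lemma~\ref{lem:shape} for all consistent databases
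and to extend $f\mapsto f^*$ to a permutation. The same lemma then carries a repair
into $\DS$ and carries any competitor back. This replaces their Definitions~6 and~7
and their Lemmas~1--3.

The new route also avoids a defect of the original one. Their Lemma~1 asserts that
every repair is finite and has all its key values in $\dom(\D)$. For loosely-sound
repairs as defined there, this fails: the repair in Example~\ref{ex:swap} contains
$s(e,e,e)$, and it remains a repair if infinitely many facts of that kind are added.
The theorem is unaffected, since intersecting with $\U$ removes such facts.

Another approach goes through weak acyclicity \citep{FKMP05}. A set of SFSKs is
weakly acyclic, because new values are created only at non-key positions and are
never copied from there. For conjunctive queries and symmetric-difference repairs,
\citet{tCFK12} obtain a $\Pi_2^p$ bound under weakly acyclic tuple-generating
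dependencies together with equality-generating ones. Their result covers many more
constraints, but it relies on a polynomial bound for the chase and does not concern
$\DS$.

The closure in Lemma~\ref{lem:between} is a form of the classical chase for INDs
\citep{JK84}, with blanks in place of new values. For CM-complete repairs,
\citet{CM05} gave polynomial-time repair checking for foreign keys with one key per
relation, and for functional dependencies with acyclic INDs. More recently,
\citet{HW22} characterized first-order rewritability for self-join-free conjunctive
queries under primary keys and unary foreign keys that the query itself satisfies.
Their \emph{weak} foreign keys are special SFSKs. We are not aware of an earlier
\CONP{} bound for KDs with arbitrary SFSKs.

Finally, the upper bounds use only two properties of $q$: preservation under
homomorphisms that fix its constants, and evaluation in polynomial time.
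Theorem~\ref{thm:main} and the \CONP{} bound therefore also hold for Datalog queries
without negation or comparisons.

\end{document}
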